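\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\wn}[1]{\vert #1\vert_{*}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\ }
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bf A Note on the Best Constant in the Overshoot of Pole Placements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable pair $(A,B)$ with controllability index $\mu\ge2$, let $C(\lambda)$ be the infimum, over all gain matrices, of the Euclidean overshoot of $e^{(A+BK)t}$ at the decay rate $\lambda$. This quantity is known to grow like $\lambda^{\mu-1}$. In this note we prove that $C(\lambda)/\lambda^{\mu-1}$ has a limit $M_*$ as $\lambda\to\infty$, and we identify $M_*$ as the value of a moment problem. The limit lies between $1/6$ and $5/4$ times $2^\mu/(\sigma\sqrt\mu)$, where $\sigma$ is a singular value computed directly from $A$ and $B$. Explicit poles achieve the upper bound, and the ratio of the two bounds can be reduced to $4/\pi+o(1)$ as $\mu\to\infty$. For single-input systems of order $n\ge2$ we also show that $(C(\lambda)/M_*)^{1/(n-1)}$ differs from $\lambda$ by at most $8\norm A$, for every $\lambda>0$.

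\medskip\noindent{\it Key words:} Linear system, pole placement, overshoot, peaking, Laguerre functions.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
be a controllable system, and write $\norm\cdot$ for the Euclidean norm and for the matrix norm it induces. A feedback $u=Kx$ can impose any decay rate $\lambda$ on (\ref{sys}), but fast decay is usually paid for by a large transient. The price is measured by
\[
C(\lambda,K)=\sup_{t\ge0}e^{\lambda t}\norm{e^{(A+BK)t}},\qquad
C(\lambda)=\inf_K C(\lambda,K).
\]
Motivated by switched systems, Cheng, Guo, Lin and Wang \cite{cglw} proved that
\begin{equation}\label{old}
C(\lambda)\le M\lambda^L\qquad(\lambda\ge1)
\end{equation}
with $L=(n-1)(n+2)/2$ and a computable $M$. For a single-input system in canonical form their construction gives $M=n\,n!\,n^L$.

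The exponent in (\ref{old}) is by now understood. That fast poles force large peaks goes back to Izmailov \cite{izm}; see also \cite{sk}, and \cite{ps,smi} for explicit bounds on such peaks. The estimate (\ref{old}) was improved in \cite{swxy}. Recently Quan and Wang \cite{qw} proved that
\begin{equation}\label{order}
c_0\lambda^{\mu-1}\le C(\lambda)\le C_0\lambda^{\mu-1}
\end{equation}
for large $\lambda$, where $\mu$ is the controllability index and $c_0,C_0>0$ depend on $(A,B)$. They attribute an earlier upper bound of this order to Li, Zhou and Cao.

The present note concerns the constant $M$. We sharpen (\ref{order}), for $\mu\ge2$, to
\[
C(\lambda)=(M_*+o(1))\,\lambda^{\mu-1}\qquad(\lambda\to\infty),
\]
and we evaluate $M_*$ up to a factor that is bounded independently of $n$, $m$, $A$ and $B$. Exact leading constants are known for the related open-loop problem of the cost of fast controls \cite{sei,sy}. For $C(\lambda)$, to our knowledge, neither the existence of the limit nor its size has been established.

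\section{Main Result}

The statement requires some notation. Put $\mathcal R_j=\Ran(B,AB,\dots,A^{j-1}B)$, so that $\mu$ is the least $j$ with $\mathcal R_j=\R^n$. If $\mu=1$, one can arrange $A+BK=-\lambda I$, and $C(\lambda)=1$. Suppose that $\mu\ge2$. Let the columns of $U$ and $W$ be orthonormal bases of $\Ran B$ and $\mathcal R_{\mu-1}^\perp$, and let $d=\dim\mathcal R_{\mu-1}^\perp$. The matrix $W^TA^{\mu-1}U$ has rank $d$. Denote its singular values by $\sigma_1\ge\dots\ge\sigma_d>0$, and set
\[
\Sigma=\diag(\sigma_1,\dots,\sigma_d),\qquad\sigma=\sigma_d .
\]
For a continuous scalar or matrix function $f$ on $[0,\infty)$ define
\[
\wn f=\sup_{t\ge0}e^t\norm{f(t)},\qquad (Jf)(t)=-\int_t^\infty f(t')\,dt' ,
\]
the latter when $\wn f<\infty$. Note that $\wn{Jf}\le\wn f$. Let $\mathcal V$ be the set of functions $V(t)=He^{Gt}E$, with $H\in\R^{d\times n}$, $G\in\R^{n\times n}$ and $E\in\R^{n\times d}$, such that $\wn V<\infty$ and
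\begin{equation}\label{mom}
(J^iV)(0)=0\quad(0\le i\le\mu-2),\qquad (J^{\mu-1}V)(0)=\Sigma^{-1}.
\end{equation}
These conditions prescribe $V(0)$ and the first $\mu-1$ moments of $V$. Finally, put
\[
M_*=\inf_{V\in\mathcal V}\wn V .
\]
This number depends only on $n$, $\mu$ and $\Sigma$.

\medskip\noindent{\bf Proposition 2.1}\ {\it Let $(A,B)$ be controllable, with controllability index $\mu\ge2$.
\begin{itemize}
\item[(a)] $\displaystyle\lim_{\lambda\to\infty}C(\lambda)/\lambda^{\mu-1}=M_*$.
\item[(b)] One has
\[
M_*=c\,\frac{2^\mu}{\sigma\sqrt\mu}\qquad\text{with}\qquad\frac16\le c\le\frac54 .
\]
Moreover, $\sqrt{\pi/32}-\eps_\mu\le c\le1/\sqrt{2\pi}+\eps_\mu$, where $\eps_\mu$ depends only on $\mu$ and tends to $0$ as $\mu\to\infty$.
\item[(c)] For every $\lambda>0$, the pole placement (\ref{poles}) below gives a matrix $K$ with
\[
\norm{e^{(A+BK)t}}\le\frac54\,\frac{2^\mu}{\sigma\sqrt\mu}\,(\lambda+8a)^{\mu-1}e^{-\lambda t},\qquad t\ge0 .
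\]
Here $a$ is independent of $\lambda$ and is computed from a Brunovsky transformation by (\ref{defa}). If $\rank B=1$, one can take $a=\norm A$.
\item[(d)] If $\rank B=1$, so that $\mu=n$, then for every $\lambda>0$
\[
M_*\max\{\lambda-8\norm A,0\}^{n-1}\le C(\lambda)\le M_*(\lambda+8\norm A)^{n-1}.
\]
\end{itemize}}

Proposition 2.1 adds three things to (\ref{old}) and (\ref{order}). (i)~It gives the exact threshold: the estimate $C(\lambda)\le M\lambda^{\mu-1}$ holds for all large $\lambda$ if $M>M_*$, and fails for all large $\lambda$ if $M<M_*$. (ii)~It gives the dependence on the system. The proof in \cite{qw} yields $c_0=1$ and an unevaluated $C_0$ in canonical form, and in general loses the condition number of the change of coordinates on both sides. By (b), the coordinates matter only through $\sigma$, up to an absolute factor, and a growth of $2^\mu/\sqrt\mu$ is both necessary and sufficient. The two limiting bounds for $c$ are $0.313\ldots$ and $0.398\ldots$, with ratio $4/\pi$. (iii)~For one input it gives two-sided bounds at every rate, with the exact leading constant and with a shift whose coefficient does not depend on $n$.

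Several ingredients of the proof come from elsewhere. The scaling of the Brunovsky form is standard. The lower bound in \cite{qw} rests on the highest moment in (\ref{mom}); we use all the moments. This leads to a weighted $L^1$ extremal problem of the kind studied by Lubinsky and Saff \cite{ls}, which we estimate directly. In Step 2 we use the classical arguments of Carlson and Sonin. The factor $1-z^2$, which suppresses the contribution of turning points, was used by Szehr and Zarouf \cite{sz} in their work on Sch\"affer's inequality, and polynomial factors of this kind are optimized for that problem in \cite{hsz}.

\medskip\noindent{\bf Proof of Proposition 2.1.}\ Steps 1--3 deal with one chain of integrators at the rate $\lambda=1$. Step 4 returns to the original coordinates. Step 5 completes the single-input case, and Step 6 the multi-input case.

\step{Step 1. A chain of integrators.}
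Call a real polynomial $p(s)=\sum_ip_is^i$ of degree $\nu\ge1$ {\it admissible} if $p_0=1$, all its roots satisfy $\re s\le-1$, and those with $\re s=-1$ are simple. The roots have modulus at least $1$, so $|p_i|\le\binom\nu i$. Let $\varphi_j$ be the solution of $p(d/dt)\varphi=0$ with $\varphi_j^{(l)}(0)=\delta_{jl}$, $0\le j,l<\nu$, and put
\[
v_p=\varphi_0^{(\nu-1)},\qquad\kappa_\nu=\inf\{\wn{v_p}:\ p\text{ admissible of degree }\nu\}.
\]
Every solution $\varphi$ satisfies $\wn\varphi<\infty$ and $J\varphi'=\varphi$. The Laplace transform of $\varphi_j$ is $\hat\varphi_j(s)=\sum_{i>j}p_is^{i-j-1}/p(s)$. It follows that $\varphi_j'=\varphi_{j-1}+p_j\varphi_0'$ for $j\ge1$, that is, $\varphi_j=J\varphi_{j-1}+p_j\varphi_0$. By induction and differentiation,
\begin{equation}\label{fund}
\varphi_j^{(\nu-1-i)}=\sum_{l=0}^jp_{j-l}J^{i+l}v_p,\qquad0\le i,j<\nu .
\end{equation}
Thus the single function $v_p$ controls the whole transition matrix.

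Until the end of Step 3, let $\nu\ge2$ and $k=\nu-2$. Then $\hat v_p(s)=-s^k/p(s)$, and $v=v_p$ satisfies
\begin{equation}\label{smom}
(J^iv)(0)=0\quad(0\le i\le k),\qquad(J^{k+1}v)(0)=1 .
\end{equation}
Conversely, suppose that $\wn v<\infty$, that (\ref{smom}) holds, and that $\hat v$ is rational with a denominator of degree at most $\nu$. For $i\ge1$,
\[
(J^iv)(0)=\frac{(-1)^i}{(i-1)!}\int_0^\infty t^{i-1}v(t)\,dt ,
\]
so $\hat v(s)=-s^k+O(s^{k+1})$ at $0$. Also $\hat v(s)=O(s^{-2})$ at infinity, because $v(0)=0$. Counting degrees gives $\hat v=-s^k/p$ with $\deg p=\nu$ and $p_0=1$, and $p$ is admissible because $\wn v<\infty$. In particular,
\begin{equation}\label{single}
M_*=\kappa_n/\sigma\qquad\text{if }\rank B=1 .
\end{equation}

\step{Step 2. Bounds for every $\nu$.}
Let $L_j$ be the Laguerre polynomials and $\ell_j(x)=e^{-x/2}L_j(x)$. Put $f_j=\ell_j-\ell_{j+1}$ and $g_j=\ell_j-\ell_{j+2}$. We use the following standard facts \cite[Sections 5.1 and 7.21]{sze}. The $\ell_j$ are orthonormal in $L^2(0,\infty)$, they satisfy $|\ell_j|\le\ell_j(0)=1$ on $[0,\infty)$, and $e^{-t}\ell_j(2t)$ has Laplace transform $s^j/(s+2)^{j+1}$. The differential equation and the recurrence relations give
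\begin{gather}
4(x\ell_j')'=(x-4j-2)\ell_j,\qquad2f_j'=\ell_j+\ell_{j+1},\qquad(j+2)g_j=f_j-2x\ell_{j+1}',\label{lag}\\
\tau_j^2:=\int_0^\infty(x-2j-1)^2\ell_j^2\,dx=j^2+(j+1)^2\le2(j+1)^2.\label{var}
\end{gather}

We begin with the lower bound. Let $\Lambda_k$ be the distance in $L^1(0,\infty)$ from $\ell_k$ to the span of $\ell_0,\dots,\ell_{k-1}$. Let $v$ be any continuous function with $\wn v<\infty$ that satisfies (\ref{smom}). If $P$ is a polynomial with the same leading term $(-x)^k/k!$ as $L_k$, then
\begin{equation}\label{test}
2^k=\Big|\int_0^\infty P(2t)v(t)\,dt\Big|\le\frac{\wn v}2\int_0^\infty|P(x)|e^{-x/2}dx .
\end{equation}
Next, the Cauchy--Schwarz inequality with the weight $1+\delta(x-2j-1)^2/\tau_j^2$ shows that for $\delta>0$ and measurable $\Omega\subset(0,\infty)$,
\begin{equation}\label{carl}
\int_\Omega\ell_j^2\,dx\le\delta\quad\Longrightarrow\quad\int_\Omega|\ell_j|\,dx\le(2\pi\tau_j)^{1/2}\delta^{1/4}.
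\end{equation}
With $\delta=1$ this gives $\Lambda_k\le(2\sqrt2\,\pi\nu)^{1/2}<3\sqrt\nu$. Minimizing over $P$ in (\ref{test}), we obtain
\begin{equation}\label{low}
\wn v\ge\frac{2^{\nu-1}}{\Lambda_k}\ge\frac16\,\frac{2^\nu}{\sqrt\nu}.
\end{equation}

For the upper bound we need uniform estimates of $f_j$ and $g_j$. Since $f_j$ vanishes at $0$ and at $\infty$, (\ref{lag}) gives $f_j(x)^2\le\norm{f_j}_{L^2}\norm{f_j'}_{L^2}=1$. Now consider
\[
\mathcal E_j(x)=(2x\ell_j')^2+x(4j+2-x)\ell_j^2 .
\]
This function vanishes at $0$ and at $\infty$, and $\mathcal E_j'=2(2j+1-x)\ell_j^2$. Hence
\begin{equation}\label{sonin}
\mathcal E_j(x)=2\int_0^x(2j+1-y)\ell_j(y)^2dy=2\int_x^\infty(y-2j-1)\ell_j(y)^2dy .
\end{equation}
Averaging the two expressions and using (\ref{var}) gives $\mathcal E_j\le\tau_j$. For $x\ge4j+2$ we have $(x\ell_j\ell_j')'\ge0$, and $x\ell_j\ell_j'\to0$ at infinity. So on this half-line $\ell_j\ell_j'\le0$, and $(x\ell_j')^2$ is nonincreasing by (\ref{lag}). Therefore, for all $x\ge0$,
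\begin{equation}\label{der}
(2x\ell_j'(x))^2\le\mathcal E_j(\min\{x,4j+2\})\le\tau_j .
\end{equation}
The last identity in (\ref{lag}) now yields
\begin{equation}\label{fg}
\norm{f_j}_\infty\le1,\qquad\norm{g_j}_\infty\le\frac{2^{1/4}}{\sqrt{j+2}}+\frac1{j+2}.
\end{equation}

Let $Q$ be a real polynomial of degree at most $\nu$, with $Q(0)=1$ and with no zeros in $|z|\le1$. Put
\[
z=\frac s{s+2},\qquad p(s)=(1+s/2)^\nu Q(z).
\]
Then $p$ is a polynomial of degree $\nu$, since $Q(1)\ne0$. Its roots lie in $\re s<-1$, so it is admissible. Write $h(z)=(1-z)/Q(z)=\sum_jh_jz^j$, and note that $\sum_j|h_j|<\infty$. Since $\hat v_p=-2^{\nu-1}z^kh(z)/(s+2)$, termwise inversion gives
\begin{equation}\label{expand}
\wn{v_p}=2^{\nu-1}\Big\Vert\sum_{j\ge0}h_j\ell_{k+j}\Big\Vert_\infty .
\end{equation}
Take $\beta=\nu^{-1/2}$, $\rho=1-\beta$ and $Q(z)=\sum_{j=0}^\nu(-\rho z)^j$. Then
\[
h(z)=\frac{\rho(1-z^2)+\beta(1-z)}{1-(-\rho z)^{\nu+1}},\qquad
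\rho^{\nu+1}\le(1-\beta)e^{-1/\beta}\le\frac{(1-\beta)\beta}e\le\frac1{4e}.
\]
Expand the denominator in a geometric series and apply (\ref{fg}) with $j\ge k$. This gives
\begin{equation}\label{up}
\wn{v_p}\le2^{\nu-1}\beta\,\frac{(1-\beta)(2^{1/4}+\beta)+1}{1-1/(4e)}
\le2^{\nu-1}\beta\,\frac{2^{1/4}+1}{1-1/(4e)}<\frac54\,\frac{2^\nu}{\sqrt\nu}.
\end{equation}
The roots of this $p$ are
\begin{equation}\label{roots}
s_{\nu,j}=\frac{-2}{1+(1-\nu^{-1/2})\,e^{2\pi\ii j/(\nu+1)}},\qquad j=1,\dots,\nu .
\end{equation}
For $\nu=1$ the same formula gives $v_p=e^{-2t}$, so the final bound in (\ref{up}) holds in that case too.

\step{Step 3. Long chains.}
We now prove
\begin{equation}\label{asy}
\limsup_{k\to\infty}\frac{\Lambda_k}{\sqrt k}\le\sqrt{\frac8\pi},\qquad
\limsup_{\nu\to\infty}\frac{\sqrt\nu\,\kappa_\nu}{2^\nu}\le\frac1{\sqrt{2\pi}} .
\end{equation}
Fix $\delta\in(0,1)$. Write $x=(4k+2)\sin^2(\theta/2)$, and let $I_k$ be the $x$-interval given by $\delta\le\theta\le\pi-\delta$. Put $\psi_k=(k+\frac12)(\theta+\sin\theta)-\frac\pi4$. For each fixed integer $j$, uniformly on $I_k$ as $k\to\infty$,
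\begin{equation}\label{pr}
\ell_{k+j}(x)=(\pi k\sin\theta)^{-1/2}\big(\cos(\psi_k+j\theta)+o(1)\big).
\end{equation}
For $j=0$ this is the Plancherel--Rotach formula \cite[Theorem 8.22.8]{sze}. The general case follows because, at fixed $x$, one has $\partial\theta/\partial k=O(1/k)$ and $\partial\psi_k/\partial k=\theta$. We have $dx=(2k+1)\sin\theta\,d\theta$, and $\theta+\sin\theta$ has a positive derivative on $[\delta,\pi-\delta]$. So in integrals over $I_k$ the rapidly oscillating factors $\cos^2$ and $|\cos|$ may be replaced, in the limit, by their means $1/2$ and $2/\pi$. In particular $\int_{I_k}\ell_{k+j}^2\,dx\to1-2\delta/\pi$. Hence, for fixed $j$ and large $k$,
\begin{equation}\label{tail}
\int_{(0,\infty)\setminus I_k}\ell_{k+j}^2\,dx\le\delta .
\end{equation}

Fix $\eta>0$. There are real polynomials $R_+$ and $R_-$, with $R_\pm(0)=1$ and with no zeros in $|z|\le1$, such that
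\begin{equation}\label{outer}
\frac{\sqrt{2\sin\theta}}{|R_+(e^{\ii\theta})|}\le1+\eta,\qquad
\sqrt{2\sin\theta}\,|R_-(e^{\ii\theta})|\le1+\eta\qquad(0\le\theta\le\pi).
\end{equation}
Indeed, $|1-\alpha e^{2\ii\theta}|\ge2\sqrt\alpha\sin\theta$, so one can take sufficiently long Taylor polynomials of $(1-\alpha z^2)^{\pm1/2}$, with $\alpha<1$ close to $1$.

Write $R_-(z)=\sum_jr_jz^j$. For large $k$ we have $\Lambda_k\le\norm{\sum_jr_j\ell_{k-j}}_{L^1}$. Use (\ref{pr}) on $I_k$, and (\ref{carl}) with (\ref{tail}) outside $I_k$. The result is
\[
\limsup_{k\to\infty}\frac{\Lambda_k}{\sqrt k}
\le\frac4{\pi^{3/2}}\int_0^\pi|R_-(e^{\ii\theta})|\sqrt{\sin\theta}\,d\theta+3\delta^{1/4}\sum_j|r_j| .
\]
By (\ref{outer}), the first term on the right is at most $(1+\eta)\sqrt{8/\pi}$. Letting $\delta\to0$ and then $\eta\to0$ proves the first part of (\ref{asy}).

For the second part take
\[
Q(z)=R_+(z)\sum_{j=0}^{\nu-\deg R_+}(-\rho z)^j,\qquad\rho=1-\nu^{-2/3}.
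\]
Since $\rho^\nu\le e^{-\nu^{1/3}}$, the Taylor coefficients of $h=(1-z)/Q$ and of $(1-z^2)/R_+$ differ by $O(\nu^{-2/3})$ in the $l^1$ norm. Write $1/R_+(z)=\sum_jr_j'z^j$, where $\sum_j|r_j'|<\infty$. By (\ref{expand}),
\[
2^{1-\nu}\kappa_\nu\le\norm{\chi_k}_\infty+O(\nu^{-2/3}),\qquad\chi_k=\sum_{j\ge0}r_j'g_{k+j}.
\]
By (\ref{fg}), the functions $\sqrt k\,g_{k+j}$ are bounded uniformly in $k$ and $j\ge0$. We may therefore pass to the limit termwise. Uniformly on $I_k$, (\ref{pr}) and (\ref{outer}) give
\[
\sqrt k\,|\chi_k|\le\frac{|1-e^{2\ii\theta}|}{\sqrt{\pi\sin\theta}\,|R_+(e^{\ii\theta})|}+o(1)\le(1+\eta)\sqrt{2/\pi}+o(1).
\]
If $x\notin I_k$, then one of the two ranges of integration in (\ref{sonin}) misses $I_k$. So for fixed $j\ge0$ and large $k$, (\ref{tail}) and the Cauchy--Schwarz inequality give $\mathcal E_{k+j+1}\le2\tau_{k+j+1}\sqrt\delta$ outside $I_k$. The point $4(k+j+1)+2$ is outside $I_k$ as well. Hence (\ref{der}) and (\ref{lag}) give, uniformly outside $I_k$,
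\[
\sqrt k\,|\chi_k|\le2\delta^{1/4}\sum_j|r_j'|+o(1).
\]
Letting $\delta\to0$ and then $\eta\to0$ completes the proof of (\ref{asy}).

Part (b) follows at once. If $V\in\mathcal V$, then $\sigma V_{dd}$ satisfies (\ref{smom}) with $\nu=\mu$. If $p$ is admissible of degree $\mu$, then $v_p\Sigma^{-1}$ has a realization of order $d\mu$. Since the increments of $\dim\mathcal R_j$ are nonincreasing, $d\mu\le n$, and so $v_p\Sigma^{-1}\in\mathcal V$. Thus
\begin{equation}\label{sand}
\frac{2^{\mu-1}}{\Lambda_{\mu-2}}\le\sigma M_*\le\kappa_\mu ,
\end{equation}
and it remains to insert (\ref{low}), (\ref{up}) and (\ref{asy}).

\step{Step 4. The original coordinates.}
The set of matrices $A+BK$ depends on $B$ only through $\Ran B$, so we may assume that $\rank B=m$. By Brunovsk\'y's theorem \cite{bru}, a change of state $x=Tq$ and an invertible feedback transformation of the input turn (\ref{sys}) into
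\begin{equation}\label{chains}
\dot q_{r,0}=\tilde u_r,\qquad\dot q_{r,i}=q_{r,i-1}\quad(1\le i<\nu_r),\qquad r=1,\dots,m,
\end{equation}
where $\mu=\nu_1\ge\dots\ge\nu_m\ge1$. We group the coordinates by {\it level}: $q=(q_0,\dots,q_{\mu-1})$, where $q_i$ lists the $q_{r,i}$ with $\nu_r>i$. Write (\ref{chains}) as $\dot q=A_cq+B_c\tilde u$, so that $B_c^Tq=q_0$. Split $T$ and $T^{-1}$ accordingly, with $x=\sum_iT_iq_i$ and $q_i=S_ix$. The spaces $\mathcal R_j$ are invariant under feedback, so $\mathcal R_j=\Ran(T_0,\dots,T_{j-1})$. In particular, exactly $d$ chains have length $\mu$.

We claim that $T$ and the orthonormal basis $W$ can be chosen so that
\begin{equation}\label{normal}
T_0^TT_0=I,\qquad S_{\mu-1}=\Sigma^{-1}W^T .
\end{equation}
If $N$ is an invertible lower triangular $m\times m$ matrix, the coordinates $\sum_{l\le r}N_{rl}q_{l,i}$, $i<\nu_r$, again satisfy (\ref{chains}), with input $N\tilde u$. This change replaces $T_0$ by $T_0N^{-1}$. The Gram--Schmidt process, started at the last column, therefore gives the first equality. Next, $\ker S_{\mu-1}=\mathcal R_{\mu-1}$, so $S_{\mu-1}=ZW^T$ with $Z$ invertible. By (\ref{chains}), $S_{\mu-1}A^{\mu-1}T_0=(I_d\ \ 0)$. Hence $W^TA^{\mu-1}T_0=(Z^{-1}\ \ 0)$, and $Z$ has the singular values $1/\sigma_i$. An orthogonal change of the $d$ longest chains, together with an orthogonal change of $W$, makes $Z=\Sigma^{-1}$ and preserves $T_0^TT_0=I$. This proves the claim.

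Let $a>0$ be any number such that
\begin{equation}\label{defa}
\norm{T_i}\le\binom{\mu-1}ia^i,\qquad\norm{S_{\mu-1-i}}\le\frac{a^i}\sigma\qquad(1\le i\le\mu-1).
\end{equation}
By (\ref{normal}) these inequalities also hold for $i=0$.

For $\lambda>0$ let $D$ be the diagonal matrix that multiplies level $i$ by $\lambda^i$. Then $DA_cD^{-1}=\lambda A_c$ and $DB_c=B_c$. So the relation $A+BK=\lambda TD^{-1}GDT^{-1}$ is a bijection between the closed-loop matrices of (\ref{sys}) and the closed-loop matrices $G=A_c+B_cF$ of (\ref{chains}). If $\Phi_{ij}(t)$ denote the blocks of $e^{Gt}$, then
\begin{equation}\label{scale}
e^{(A+BK)t/\lambda}=\sum_{i,j=0}^{\mu-1}\lambda^{j-i}\,T_i\Phi_{ij}(t)S_j ,
\end{equation}
and $C(\lambda,K)$ is the $\wn\cdot$ norm of this function.

Close each chain separately, with an admissible polynomial of the appropriate degree, and let $\bar\kappa$ be the largest of the resulting numbers $\wn{v_p}$. Each block $\Phi_{i,\mu-1-j}$ is then a rectangular diagonal matrix. A chain of length $\nu$, if it occurs in this block, contributes the entry $\varphi_{j+\nu-\mu}^{(\nu-1-i)}$. By (\ref{fund}),
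\[
\wn{\Phi_{i,\mu-1-j}}\le\bar\kappa\sum_{l=0}^j\binom\mu l\le\bar\kappa\,(2^{j+1}-1)\binom{\mu-1}j\le\bar\kappa\,3^j\binom{\mu-1}j .
\]
The middle inequality holds because every subset of $\{1,\dots,\mu\}$ with at most $j$ elements is a proper subset of a $(j+1)$-element subset containing $\mu$. Now (\ref{defa}) and (\ref{scale}) give
\[
C(\lambda,K)\le\frac{\bar\kappa}\sigma\Big[\lambda\Big(1+\frac a\lambda\Big)\Big(1+\frac{3a}\lambda\Big)\Big]^{\mu-1}
=\frac{\bar\kappa}\sigma\Big(\lambda+4a+\frac{3a^2}\lambda\Big)^{\mu-1}.
\]
If we design $K$ for the rate $\lambda+a$ instead, we obtain
\begin{equation}\label{design}
C(\lambda,K)\le C(\lambda+a,K)\le\frac{\bar\kappa}\sigma(\lambda+8a)^{\mu-1}.
\end{equation}
In particular, give the $r$th chain the poles
\begin{equation}\label{poles}
(\lambda+a)\,s_{\nu_r,j},\qquad j=1,\dots,\nu_r,
\end{equation}
with $s_{\nu,j}$ as in (\ref{roots}). Since $2^\nu/\sqrt\nu$ increases with $\nu$, (\ref{up}) and (\ref{design}) prove the estimate in (c).

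\step{Step 5. One input.}
Let $m=1$. Then $b=T_0$ and $w=W$ are unit vectors, and $T^{-1}AT$ is a companion matrix. Hence
\begin{equation}\label{comp}
S_{n-1-i}=\frac{w^TA^i}\sigma,\qquad\sum_{i=0}^{n-1}T_is^{n-1-i}=\adj(sI-A)\,b .
\end{equation}
For any unit vector $b'$, the polynomial $b'^T\adj(sI-A)b$ is, up to sign, a minor of order $n-1$ of $O_1^T(sI-A)O_2$, where $O_1$ and $O_2$ are orthogonal with first columns $b$ and $b'$. Expand this minor by multilinearity in its columns and apply Hadamard's inequality. The coefficient of $s^{n-1-i}$ is then seen to have modulus at most $\binom{n-1}i\norm A^i$. So (\ref{defa}) holds with $a=\norm A$, which completes (c). Taking the infimum over $p$ in (\ref{design}) and using (\ref{single}) gives the upper bound in (d).

For the lower bound we may assume that $\eps=\norm A/\lambda<1/8$. Put $\bar A=A/\lambda$. Let $K$ be any gain with $C(\lambda,K)<\infty$, and let $p$ be the characteristic polynomial of $(A+BK)/\lambda$, normalized by $p_0=1$. This matrix is similar to a companion matrix, so $p$ is admissible. Consider the closed-loop solution $x(t)$ that starts at
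\[
x_0=p(\bar A)^{-1}w .
\]
Factoring $p$ shows that the inverse exists and that $\norm{x_0}\le(1-\eps)^{-n}$.

The function $y(t)=w^Tx(t/\lambda)$ solves $p(d/dt)y=0$, with $y^{(j)}(0)=w^T\bar A^jx_0$ for $j<n$. By (\ref{fund}), $y^{(n-1)}=\sum_{l=0}^{n-1}\gamma_lJ^lv_p$, where
\[
\gamma_l=\sum_{i=0}^{n-1-l}p_i\,w^T\bar A^{i+l}x_0=w^T\bar A^lw-\sum_{i=n-l}^np_i\,w^T\bar A^{i+l}x_0 .
\]
Since $\sum_i|p_i|\le2^n$, $n\ge2$ and $\eps<1/8$, we get
\[
|\gamma_0-1|+\sum_{l\ge1}|\gamma_l|\le\frac1{1-\eps}\Big[\eps+\Big(\frac{2\eps}{1-\eps}\Big)^n\Big]\le\frac{2\eps}{1-\eps}.
\]
Therefore $\wn{y^{(n-1)}}\ge\kappa_n(1-3\eps)/(1-\eps)$.

Next, $b^T\adj(sI-A)b=\prod_{i=1}^{n-1}(s-\alpha_i)$ is the characteristic polynomial of the compression of $A$ to $b^\perp$, so $|\alpha_i|\le\norm A$. Since $q_i(t/\lambda)=\sigma^{-1}\lambda^{n-1-i}(J^iy^{(n-1)})(t)$, formula (\ref{comp}) gives
\[
b^Tx(\cdot/\lambda)=\frac{\lambda^{n-1}}\sigma\prod_{i=1}^{n-1}\Big(1-\frac{\alpha_i}\lambda J\Big)y^{(n-1)} .
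\]
Each factor satisfies $\wn{(1-\alpha_iJ/\lambda)f}\ge(1-\eps)\wn f$ for complex-valued $f$. Dividing by $\norm{x_0}$, we conclude that
\[
C(\lambda,K)\ge\frac{\kappa_n}\sigma\lambda^{n-1}(1-\eps)^{2n-2}(1-3\eps)\ge M_*\lambda^{n-1}(1-5\eps)^{n-1}.
\]
This proves (d).

\step{Step 6. Several inputs.}
It remains to prove (a) for general $m$. A nearly optimal gain may couple the chains, and its rescaled version $F$ need not stay bounded as $\lambda\to\infty$. We handle this with a correction that enforces (\ref{mom}) without raising the order of a realization.

Let $X_0\in\R^{n\times d}$ have the level blocks $0,\dots,0,\Sigma^{-1}$. Consider triples
\[
\xi=(H,G,E)\in\R^{m\times n}\times\R^{n\times n}\times\R^{n\times d},\qquad\det G\ne0 .
\]
Let $H_r$ be the $r$th row of $H$, and let $\bar H$ consist of the first $d$ rows. Let $\Pi=\Pi(H,G)$ be the $n\times n$ matrix whose row $(r,i)$ is $H_rG^{-i}$, for $0\le i<\nu_r$. Then
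\begin{equation}\label{syl}
\Pi G=A_c\Pi+B_cHG,\qquad B_c^T\Pi=H .
\end{equation}
It also follows from (\ref{chains}) that $\Pi(B_c^T,G)=I$ for every invertible $G$ of the form $A_c+B_cF$.

Let $\mathcal H$ be the block Hankel matrix $(\bar HG^{-l-i}E)_{l,i=0}^{\mu-1}$. Let $\Delta_i\in\R^{m\times d}$ be the level $i$ block of $X_0-\Pi E$, completed by zero rows. When $\mathcal H$ is invertible, define
\begin{equation}\label{corr}
(Y_0,\dots,Y_{\mu-1})=(\Delta_0,\dots,\Delta_{\mu-1})\,\mathcal H^{-1},\qquad
\tilde H=H+\sum_{l=0}^{\mu-1}Y_l\bar HG^{-l},
\end{equation}
and $\tilde\Pi=\Pi(\tilde H,G)$. Then $\tilde HG^{-i}E=HG^{-i}E+\Delta_i$ for $0\le i<\mu$, and hence
\begin{equation}\label{exact}
\tilde\Pi E=X_0 .
\end{equation}
If $\Pi E=X_0$ already holds, then $\mathcal H$ has the blocks $\Sigma^{-1}$ on its antidiagonal and zeros above it. In that case $|\det\mathcal H|=(\det\Sigma)^{-\mu}$ and $\tilde H=H$.

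We first show that $\liminf C(\lambda)/\lambda^{\mu-1}\ge M_*$. For each $\lambda$ choose $K$ with $C(\lambda,K)\le C(\lambda)+1$, and let $G$ be the corresponding matrix from Step 4. It is Hurwitz. Put
\[
X_\lambda=\lambda^{1-\mu}DT^{-1}W=X_0+O(1/\lambda),\qquad\zeta(t)=e^{Gt}X_\lambda .
\]
The level block $\zeta_i$ consists of rows of $J^i\zeta_0$, so $\wn{\zeta_i}\le\wn{\zeta_0}<\infty$. Moreover, $\lambda^{1-\mu}e^{(A+BK)t/\lambda}W=\sum_i\lambda^{-i}T_i\zeta_i(t)$, and $T_0$ is an isometry. Thus
\begin{equation}\label{lead}
\Big(1-\sum_{i\ge1}\lambda^{-i}\norm{T_i}\Big)\wn{\zeta_0}\le\lambda^{1-\mu}C(\lambda,K).
\end{equation}
By (c), $\wn{\zeta_0}$ stays bounded as $\lambda\to\infty$.

Now take $\xi=(B_c^T,G,X_\lambda)$. Here $\Pi=I$, so $\Delta_i=O(1/\lambda)$. The blocks of $\mathcal H$ consist of rows of $(J^{l+i}\zeta_0)(0)$, so they are bounded. Those above the antidiagonal tend to $0$, and those on it equal $\Sigma^{-1}$. Hence $|\det\mathcal H|\to(\det\Sigma)^{-\mu}$, the inverse $\mathcal H^{-1}$ is bounded for large $\lambda$, and $Y_l=O(1/\lambda)$. By (\ref{exact}), the first $d$ rows of $\tilde He^{Gt}X_\lambda$ form an element of $\mathcal V$. By (\ref{corr}) and (\ref{lead}),
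\[
M_*\le\Big(1+\sum_l\norm{Y_l}\Big)\wn{\zeta_0}\le(1+O(1/\lambda))\,\lambda^{1-\mu}(C(\lambda)+1).
\]
Since $\mu\ge2$, this gives the lower limit.

For the upper limit, fix $\eta>0$ and $V\in\mathcal V$ with $\wn V<M_*+\eta$. The poles of $\hat V$ lie in $\re s\le-1$. For $\alpha>1$, the function $\alpha^{\mu-1}V(\alpha t)$ belongs to $\mathcal V$ and has norm at most $\alpha^{\mu-1}\wn V$. So we may assume that the poles lie in $\re s<-1$. Take a minimal realization of $V$, enlarge its state matrix to order $n$ by a decoupled block $-2I$, and append $m-d$ zero rows to its output matrix. This produces a triple $\xi_0$ for which $\Pi E=X_0$, the spectrum of $G$ lies in $\re s<-1$, and $\wn{He^{Gt}E}<M_*+\eta$.

The function $\det\tilde\Pi$ is rational in the entries of $\xi$, and it is defined near $\xi_0$. It is not identically zero, since it equals $1$ at $(B_c^T,A_c+B_cF,X_0)$ for any stabilizing $F$. So there are triples $\xi$ arbitrarily close to $\xi_0$ for which $\tilde\Pi$ is invertible. At $\xi_0$ we have $\tilde H=H$, and $\wn{\tilde He^{Gt}E}$ is continuous there because $G+I$ is Hurwitz. We can therefore fix such a $\xi$ with $G+I$ Hurwitz and $\wn{\tilde He^{Gt}E}<M_*+\eta$.

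By (\ref{syl}), $\tilde\Pi G\tilde\Pi^{-1}=A_c+B_cF$ with $F=\tilde HG\tilde\Pi^{-1}$. All the blocks $\Phi_{ij}$ of its exponential have finite $\wn\cdot$ norm, and (\ref{exact}) gives
\[
\Phi_{0,\mu-1}(t)\Sigma^{-1}=B_c^T\tilde\Pi e^{Gt}\tilde\Pi^{-1}X_0=\tilde He^{Gt}E .
\]
Keep this $F$ fixed and let $\lambda\to\infty$ in (\ref{scale}). In view of (\ref{normal}),
\[
\limsup_{\lambda\to\infty}\frac{C(\lambda)}{\lambda^{\mu-1}}\le\wn{T_0\Phi_{0,\mu-1}\Sigma^{-1}W^T}<M_*+\eta .
\]
As $\eta$ is arbitrary, (a) follows, and the proposition is proved.\hfill$\Box$

\medskip\noindent{\bf Remark 2.2}\ For large $\lambda$, nonlinear or time-varying control cannot do much better than (\ref{poles}). Let $x(0)$ be the last column of $W$ in (\ref{normal}), and apply any locally integrable input for which $e^{\lambda t}x(t)$ is bounded. Put $\zeta(t)=\lambda^{1-\mu}DT^{-1}x(t/\lambda)$. The proof of (\ref{lead}) uses only the chain equations, so it applies with $\sup_te^{\lambda t}\norm{x(t)}$ in place of $C(\lambda,K)$. The $d$th entry of $\sigma\zeta_0$ satisfies (\ref{smom}), with $\nu=\mu$, up to errors $O(1/\lambda)$ that do not depend on the input. Testing with the optimal $P$ as in (\ref{test}) gives
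\[
\sup_{t\ge0}e^{\lambda t}\norm{x(t)}\ge(1-O(1/\lambda))\,\frac{(2\lambda)^{\mu-1}}{\sigma\Lambda_{\mu-2}} .
\]
Thus both lower bounds on the leading constant in (b) hold for arbitrary inputs.

\section{Examples}

We illustrate the proposition in the two lowest nontrivial cases.

\medskip\noindent{\bf Example 3.1}\ Let $\mu=2$. Here $\Lambda_0=2$, so (\ref{sand}) gives $\sigma M_*\ge1$. Take $p(s)=(1+s)(1+\eps s)$ with a small $\eps>0$. Then $v_p$ is the convolution of $-e^{-t}$ with $\eps^{-1}e^{-t/\eps}$. Convolution with this kernel multiplies the $\wn\cdot$ norm by at most $1/(1-\eps)$, so $\kappa_2\le1$. Consequently
\[
\lim_{\lambda\to\infty}\frac{C(\lambda)}\lambda=\frac1\sigma
\]
for every pair of controllability index $2$, whatever the numbers of states and inputs.

\medskip\noindent{\bf Example 3.2}\ The test system of \cite{cglw} is
\[
A=\begin{pmatrix}1&0&1\\0&1&-1\\2&1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad\lambda=49.894 .
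\]
The bound reported there is $218.642\,\lambda^5\approx6.8\times10^{10}$. We have $AB=(2,-1,2)^T$ and $A^2B=(4,-3,3)^T$. Hence $W=(1,0,-1)^T/\sqrt2$ and $\sigma=1/2$. Also $\norm A<2.5$.

For $\mu=3$ we have $\Lambda_1=\min_\alpha\int_0^\infty|x-\alpha|e^{-x/2}dx=4\ln2$. For $p(s)=(1+s)(1+s/2)(1+\eps s)$, the function $v_p$ is the convolution of $2e^{-t}-4e^{-2t}$ with the kernel of Example 3.1, so $\kappa_3\le2$. By (\ref{sand}), $2/\ln2\le M_*\le4$. Part (d) now locates the optimal overshoot:
\[
2.5\times10^3<C(49.894)<2\times10^4 .
\]
The poles (\ref{poles}), which involve no optimization, give an overshoot below $5.7\times10^4$ by part (c).\hfill$\Box$

\section{Conclusion}

For a controllable pair of index $\mu\ge2$, the optimal overshoot at the rate $\lambda$ is asymptotic to $M_*\lambda^{\mu-1}$, and $M_*$ equals $2^\mu/(\sigma\sqrt\mu)$ up to an absolute factor. The poles (\ref{poles}) realize this order. Two points remain open. We have not evaluated $M_*$ in closed form for $\mu\ge3$, and our bounds for it still differ by the factor $4/\pi$ as $\mu\to\infty$. Also, the two-sided estimate at every rate is proved only for one input; with several inputs, the shift in the upper bound depends on the Brunovsky transformation.

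\begin{thebibliography}{99}

\bibitem{bru} P. Brunovsk\'y, A classification of linear controllable systems, {\it Kybernetika} 6 (1970), 173--188.

\bibitem{cglw} D. Cheng, L. Guo, Y. Lin and Y. Wang, A note on overshoot estimation in pole placements, {\it J. Control Theory Appl.} 2 (2004), 161--164; arXiv version with erratum, 2005.

\bibitem{hsz} S. Houache, O. Szehr and R. Zarouf, Sch\"affer's matrix inequality: the exact asymptotic constant, arXiv:2608.20217, 2026.

\bibitem{izm} R. N. Izmailov, The ``peak'' effect in stationary linear systems whose inputs and outputs are scalar, {\it Avtomat. i Telemekh.} (1987), no.~8, 56--62. For several inputs and outputs, see {\it ibid.} (1988), no.~1, 52--60.

\bibitem{ls} D. S. Lubinsky and E. B. Saff, {\it Strong Asymptotics for Extremal Polynomials Associated with Weights on $\R$}, Lecture Notes in Math. 1305, Springer, 1988.

\bibitem{ps} B. T. Polyak and G. Smirnov, Large deviations for non-zero initial conditions in linear systems, {\it Automatica} 74 (2016), 297--307.

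\bibitem{qw} C. Quan and G. Wang, Endpoint asymptotics of optimal stabilization prefactors, arXiv:2609.05863, 2026.

\bibitem{sei} T. I. Seidman, How violent are fast controls?, {\it Math. Control Signals Systems} 1 (1988), 89--95.

\bibitem{sy} T. I. Seidman and J. Yong, How violent are fast controls? II, {\it Math. Control Signals Systems} 9 (1996), 327--340.

\bibitem{smi} G. V. Smirnov, Asymptotic upper bound for the peak-effect in linear control systems, {\it Comput. Math. Math. Phys.} 64 (2024), no.~4.

\bibitem{swxy} Y. G. Sun, L. Wang, G. Xie and M. Yu, Improved overshoot estimation in pole placements and its application in observer-based stabilization for switched systems, {\it IEEE Trans. Automat. Control} 51 (2006), 1962--1966.

\bibitem{sk} H. J. Sussmann and P. V. Kokotovi\'c, The peaking phenomenon and the global stabilization of nonlinear systems, {\it IEEE Trans. Automat. Control} 36 (1991), 424--440.

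\bibitem{sze} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{sz} O. Szehr and R. Zarouf, Explicit counterexamples to Sch\"affer's conjecture, {\it J. Math. Pures Appl.} 146 (2021), 1--30.

\end{thebibliography}

\end{document}
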